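# CROSS: Certifying Worst-Case Rewards with the Optimal Horizon Exponent through Slack Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for the cumulative reward of a smoothed policy are either cheap and loose, or rely on exhaustive search in a deterministic environment. We determine how many simulator calls a *tight* certificate costs. Consider a policy randomized by Gaussian noise of scale $\sigma$, and an adaptive attacker with $\ell_2$ budget $\varepsilon\le\sigma$ at each of $H$ steps. Put $\Lambda=\varepsilon^2H/\sigma^2$ and $\ell=\log(1/\eta)$. For every accuracy $1/H\le\eta\le1/2$ and a fixed number of actions, certifying the true worst-case reward to within $\eta$ takes $H^{O(1+\nu)}$ calls and requires $H^{\Omega(\nu)-1}$, where
$$\nu(\Lambda,\eta)=\frac{\Lambda+\ell}{\log(2+\Lambda/\ell+\ell/\Lambda)} .$$
At fixed accuracy and large $\Lambda$, the exponent is therefore $\Theta(\Lambda/\log\Lambda)$. The upper bound holds for stochastic environments with arbitrary state spaces, and the lower bound holds already for deterministic ones. Our algorithm, CROSS, repeatedly improves a sound certificate by averaging the exponential of its own Bellman slack. The same algorithm handles attackers with direct control of the actions in $|\mathcal A|^{O(H)}$ calls, which removes the factor $H^{O(H)}$ from sparse sampling.

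## 1 Introduction

A policy deployed in a safety-critical task should come with a guarantee on the reward it collects when its observations are attacked. Wu et al. (2022) introduced two ways to obtain one. *Global smoothing* bounds the attacked reward using the distribution of clean returns, and Kumar et al. (2022) extended this approach to adaptive attackers. *Local smoothing* searches all trajectories that an attacker could induce. It needs a deterministic environment and exponential time.

No method based on clean returns alone can be tight on every instance. Let each action be a fair sign whose mean the attacker can shift by $b$. Reward either a positive first action or a positive majority of all $H$ actions. The clean return is a fair coin in both cases, but the worst-case rewards are $(1-b)/2$ and at most $e^{-b^2H/2}$.

Both papers report gaps between certified bounds and empirical attacks, and leave open which side is responsible. Wu et al. also suggest that exhaustive exploration may be unavoidable. This raises two questions. *Can the true worst-case reward be certified without exhaustive search? How does the cost depend on the horizon, the attack budget and the accuracy?* We answer both for the Gaussian-randomized policy used in global smoothing.

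**Technical Contributions.**

- We give a certifier that is sound and $\eta$-tight against all adaptive attacks. Its number of simulator calls is independent of the state space.
- We prove a lower bound with the same exponent, up to an absolute constant, jointly in the budget and the accuracy.
- The key step is a sharp progress bound (Lemma 2). One layer of nested simulation reduces a certification gap $g$ by $\beta\log(1+g/\beta)$, where $\beta$ is a regularization parameter. This logarithm is what makes the two exponents match.
- We extend tree-search certification to stochastic environments at the same exponential order as in the deterministic case.

## 2 Preliminaries

**Environments and Simulators.** We consider an MDP with states $\mathcal S\subseteq\mathbb R^N$, finite action set $\mathcal A$, transition kernel $P$, reward $R\ge0$, initial distribution $d_0$ and horizon $H$. Rewards are scaled so that every trajectory of at most $H$ steps collects at most $1$. All functions are measurable and all logarithms are natural.

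A *simulator call* returns either a sample from $d_0$, or $R(s,a)$ and a fresh sample from $P(s,a)$. Our algorithm only queries states that it has already seen, so it needs the same backtracking access as the search of Wu et al. The lower bound allows queries at arbitrary states.

**Randomized Policies.** The base policy $\pi:\mathbb R^N\to\mathcal A$ is a black box. Its $\sigma$-randomized version plays $\pi(s+\Delta)$ with fresh noise $\Delta\sim\mathcal N(0,\sigma^2I_N)$. We write $p_s^\delta$ for the law of $\pi(s+\delta+\Delta)$.

## 3 Tight Robustness Certification

At step $t$ the attacker chooses $\delta_t$ with $\|\delta_t\|_2\le\varepsilon$, as a randomized function of $s_t$ and the entire past. The noise $\Delta_t$ is then drawn, and the agent plays $a_t=\pi(s_t+\delta_t+\Delta_t)$.

**Definition 1** (Worst-case cumulative reward). $J^\star$ is the infimum of $\mathbb E\sum_{t<H}R(s_t,a_t)$ over all attacks.

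**Definition 2** (Tight certifier). An *$\eta$-tight certifier* with confidence $1-\alpha$ outputs a number $\underline J$ such that, on every instance,
$$\Pr[J^\star-\eta\le\underline J\le J^\star]\ge1-\alpha .$$

Throughout, $\alpha\le1/3$, and $\Lambda,\ell,\nu$ are as in the abstract. Up to absolute factors, $\nu$ equals $\Lambda/\log(2+\Lambda/\ell)$ when $\Lambda\ge\ell$, and $\ell/\log(2+\ell/\Lambda)$ when $\Lambda\le\ell$.

**Theorem 1** (Cost of tight certification). *There are absolute constants $c,C,H_0>0$ such that the following holds for all $H\ge H_0$, $0<\varepsilon\le\sigma$ and $1/H\le\eta\le1/2$.*

*(a) There is an $\eta$-tight certifier that makes at most $(H|\mathcal A|)^{C(1+\nu)}\log(1/\alpha)$ simulator calls, and evaluates $\pi$ at most $N$ times that often.*

*(b) Every $\eta$-tight certifier makes at least $H^{c\nu-1}$ simulator calls in the worst case. This holds even for deterministic environments with two actions, $N=2$, and a policy known in advance.*

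For a fixed number of actions and fixed confidence, the theorem gives the following costs.

| Budget | Accuracy | Simulator calls |
|---|---|---|
| $\Lambda=O(1)$ | fixed | $H^{O(1)}$ |
| $\Lambda\to\infty$ | fixed | $H^{\Theta(\Lambda/\log\Lambda)}$ |
| $\Lambda\ge H^{a}$, with $a>0$ fixed | any $\eta\ge1/H$ | $e^{\Theta(\Lambda)}$ |
| $\Lambda=\Theta(1)$ | $\eta=1/H$ | $H^{\Theta(\log H/\log\log H)}$ |

## 4 Certification Strategy for the Cumulative Reward

The algorithm sees the attacker only through the action distributions that it can induce.

**Definition 3** (Attack model of radius $\rho$). Each state $s$ has a nonempty compact convex set $\mathcal K_s$ of action distributions, from which the attacker chooses. It also has a reference distribution $\bar p_s$ with entries at least $1/(H^2|\mathcal A|)$, such that
$$\mathrm{KL}(p\|\bar p_s)\le\rho\qquad\text{for all }p\in\mathcal K_s .$$
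A *local oracle* with tolerance $\tau$ returns a polytope in the simplex and a distribution obeying the same entrywise bound. With probability at least $1-\tau$, these are within $\ell_1$ (Hausdorff) distance $\tau$ of $\mathcal K_s$ and $\bar p_s$.

**Lemma 1** (Gaussian smoothing). *Let $\varepsilon\le\sigma$. The sets $\mathcal K_s=\mathrm{conv}\{p_s^\delta:\|\delta\|_2\le\varepsilon\}$ form an attack model of radius $\varepsilon^2/(2\sigma^2)+2/H^2$. Its local oracle can be implemented with $N(|\mathcal A|/\tau)^{O(1)}$ evaluations of $\pi$ and no simulator calls.*

The proof is in Appendix A.1.

### 4.1 Certification via Slack Smoothing

For bounded $U:\mathcal S\to\mathbb R$, let $Q_U(s,a)=R(s,a)+\mathbb E_{s'\sim P(s,a)}U(s')$. For $\beta\ge0$, define
$$(\mathcal T_\beta U)(s)=\min_{p\in\mathcal K_s}\big\{\langle p,Q_U(s,\cdot)\rangle+\beta\,\mathrm{KL}(p\|\bar p_s)\big\}.\tag{1}$$
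These operators are monotone and commute with adding constants. They satisfy
$$\mathcal T_0\le\mathcal T_\beta\le\mathcal T_0+\beta\rho.\tag{2}$$
Let $V_H=0$ and $V_t=\mathcal T_0V_{t+1}$. By dynamic programming, $0\le V_t\le1$ and $J^\star=\mathbb E_{s\sim d_0}V_0(s)$.

**Definition 4** (Certificate). Bounded functions $U=(U_t)_{t_0\le t\le t_1}$ form a *$\beta$-certificate* if $U_t\le\mathcal T_\beta U_{t+1}$ for $t_0\le t<t_1$. We call $U_{t_1}$ the terminal function.

By monotonicity, a $0$-certificate on $[0,H]$ with $U_H=0$ lies below $V$, so it gives a sound bound. By (2), every $0$-certificate is also a $\beta$-certificate.

Fix $\beta>0$ and a $\beta$-certificate $U$. Its *slack* is
$$\xi_t=\mathcal T_\beta U_{t+1}-U_t\ge0 .$$
Let $p^*_t(s)$ be the minimizer in (1) for $U_{t+1}$, and let $\mathbb E^*$ denote expectation when actions follow $p^*$. For a small floor $\mu\in(0,1)$, *slack smoothing* is the update
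$$Y_t(s)=\mathbb E^*\Big[\exp\Big(-\frac1\beta\sum_{u=t}^{t_1-1}\xi_u(s_u)\Big)\,\Big|\,s_t=s\Big],\qquad U^+_t=U_t-\beta\log\big(\mu+(1-\mu)Y_t\big).\tag{3}$$
Note that $U^+\ge U$ and that the terminal function is unchanged.

**Lemma 2** (Soundness and progress). *$U^+$ is a $\beta$-certificate. Let $V^\beta$ solve $V^\beta_t=\mathcal T_\beta V^\beta_{t+1}$ with $V^\beta_{t_1}=U_{t_1}$. If $V^\beta-U\le g$ at all times and states, then*
$$0\le V^\beta-U^+\le g-\beta\log(1+g/\beta)+\mu(g+\beta).$$

*Proof Sketch.* An attacker who deviates from $p^*$ pays a KL penalty. The exponential average in (3) is the exact value of avoiding slack at that price, which gives soundness. For progress, consider a state where the gap is nearly maximal. The gap cannot grow much from there, so almost every rollout must incur slack. Hence $Y$ is small, and its logarithm gives a large improvement. The full proof is in Appendix A.2.

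To see the effect, take $\beta$ of order $\eta/\Lambda$, so that regularization changes the value by $O(\eta)$. For fixed $\eta$, each update then gains order $\log\Lambda/\Lambda$, and $O(\Lambda/\log\Lambda)$ updates suffice.

### 4.2 CROSS: Certification by Nested Slack Smoothing

A *sampler* for $U$ is a procedure whose output on input $(t,s)$ is bounded and has mean exactly $U_t(s)$. Each update is estimated by calling the previous sampler. If estimation errors were amplified by a factor of $H$ per update, the exponent would be squared. We avoid this by treating the *mean* of each estimator as the next certificate.

**Lemma 3** (Sampled updates). *Let $U$ be a $\beta$-certificate with a sampler, let $B\ge\sup|U^+|$, and let $0<\zeta\le1/(2H)$. Suppose that $X$ bounds $H|\mathcal A|$, $\beta$, $1/\beta$, $1/\mu$, $1/\zeta$, $B$ and the magnitude of the sampler's outputs.*

*Then there is a $\beta$-certificate $U^\circ$ with the same terminal function and*
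$$U^+-3H\zeta\le U^\circ\le U^+ .$$
*For $t<t_1$ it has a sampler with outputs in $[-B-1,B]$. This sampler makes $X^{O(1)}$ calls to the old sampler, the simulator, and the local oracle at tolerance $X^{-O(1)}$.*

*The same holds for $0$-certificates when $U^+$ is replaced by the maximum of two functions that have samplers, provided this maximum is a $0$-certificate.*

The proof is in Appendix A.3. To obtain the right dependence on $\eta$, we improve many time blocks in parallel, with less regularization in later blocks.

**Algorithm Description.** Split the horizon into $K$ blocks, numbered from the end, and start from $U=0$. The parameters $K,I,M,r,\lambda$ are set in Appendix A.4. Each round $i=0,\dots,I-1$ defines a new sampler as follows.

1. On block $k$, with endpoints $t_0<t_1$, set $\beta=(2r)^ir^{1-k}/(4\lambda)$. Apply $M$ sampled updates (3), keeping $U_{t_1}$ fixed.
2. Subtract $\beta\rho(t_1-t)$ at time $t$ to remove the regularization.
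3. Take the maximum with the previous $U$, using Lemma 3.

Finally, average the last sampler at $t=0$ over $s\sim d_0$, and subtract $\eta/4$.

**Theorem 2** (Upper bound). *Consider an attack model of radius $\rho$ with $H^{-2}\le\rho\le H|\mathcal A|$, and let $2^{-H}\le\eta\le1/2$. CROSS is an $\eta$-tight certifier that makes*
$$(H|\mathcal A|/\eta)^{O(1+\nu(\rho H,\eta))}\log(1/\alpha)$$
*calls to the simulator and the local oracle. The oracle tolerance is $(H|\mathcal A|/\eta)^{-O(1)}$.*

Appendix A.4 proves this theorem and deduces Theorem 1(a). The failure probability $\alpha$ is spent once, in the final average. It does not accumulate over explored states.

**Corollary 1** (Tree search in stochastic environments). *Suppose the attacker can force any action in a known nonempty set $\mathcal A_s\subseteq\mathcal A$. If $H\ge4$, $2\le|\mathcal A|\le H$ and $H^{-2}\le\eta\le1/2$, then $|\mathcal A|^{O(H)}\log(1/\alpha)$ simulator calls suffice for $\eta$-tight certification.*

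*Proof.* Let $\mathcal K_s$ consist of all distributions on $\mathcal A_s$, let $\bar p_s$ be uniform on $\mathcal A$, and take $\rho=\log|\mathcal A|$. Then $\nu(\rho H,\eta)=O(H\log|\mathcal A|/\log H)$, and Theorem 2 applies. ∎

The local smoothing of Wu et al. produces such sets $\mathcal A_s$. Taking $\mathcal A_s=\mathcal A$ and rewards $(1-R)/H$ estimates the optimal value of an MDP with per-step rewards $R\in[0,1]$, to additive error $1/H$. Sparse sampling uses $(H|\mathcal A|)^{O(H)}$ calls for this task (Kearns et al., 2002). A tree with one rewarding leaf shows that $\Omega(|\mathcal A|^H)$ calls are necessary.

## 5 Lower Bound on the Cost of Certification

### 5.1 Hiding the Attacker's Influence in One Block

We use actions $\pm1$ and two idealized kinds of step. At a *control step*, the attacker picks the mean of the action in $[-b,b]$, where $b=2\Phi(\varepsilon/\sigma)-1$ and $\Phi$ is the standard normal distribution function. At a *coin step*, the action is fair. Appendix A.7 realizes both with one policy in a deterministic environment.

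A block has $4m$ control steps, with actions $x$, followed by $m$ coin steps, with actions $y$. For a table $F(x,y)\in\{0,1\}$, let $\mathrm{val}(F)$ be the largest value of $\mathbb EF$ that an attacker can achieve. Put $\lambda=b^2m$.

Assign a sign $\theta(w)$ to every action prefix $w$ of length less than $4m$. Define $X_t(x)=\theta(x_{<t})\,x_t$ and
$$S_1(x)=\sum_{t=1}^{4m}X_t(x),\qquad S_0(x)=2\sum_{j=1}^mX_{4j}(x),\qquad \phi(S)=\frac1{1+e^{-b(S-3bm)/4}}.$$
The two sums have the same clean variance, but the attacker can move $S_1$ twice as far.

Let $\mathcal F_i$ be the set of tables such that, for some $\theta$, every row $x$ contains exactly $\lfloor2^m\phi(S_i(x))\rfloor$ ones.

**Lemma 4** (Value gap). *All tables in $\mathcal F_i$ have the same value $v_i$. The gap $\Gamma=v_1-v_0$ satisfies*
$$\Gamma\ge1-2e^{-\lambda/8}-2^{-m}.$$
*There is an absolute constant $\lambda_0>0$ such that also $\Gamma\ge\lambda/16-2^{-m}$ whenever $\lambda\le\lambda_0$.*

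When $\Gamma>0$, let $G$ be the partial Boolean function that equals $i$ on $\mathcal F_i$. Write $\mathsf R$ for randomized query complexity with error $1/3$.

**Lemma 5** (Indistinguishability). *If $q$ is a positive integer with $q^3b(\lambda+1)\le1/100$ and $q^2\le2^m/100$, then $\mathsf R(G)>q$.*

The proofs are in Appendices A.5 and A.6.

### 5.2 Composing Blocks

We stack $n$ blocks and use the following published result.

**Fact 1** (Gavinsky et al., 2019, Corollary 1). *There is an absolute constant $c_0\in(0,1]$ such that, for all partial Boolean functions $f$ and $h$,*
$$\mathsf R(f\circ h)\ge c_0\,\mathsf R(f)\sqrt{\mathsf R(h)} .$$
*Here $f\circ h$ applies $h$ to disjoint inputs and $f$ to the results. It is defined when all these evaluations are defined.*

They state this with error $4/9$ for $f$. Majority voting gives the form above.

*Proof Sketch of Theorem 1(b).* Stacking $n$ blocks leaves a value gap of $\Gamma^n$, while Fact 1 raises the query cost to $H^{\Omega(n)}$. The largest $n$ that fits in the horizon and has $\Gamma^n>\eta$ is of order $\nu$. For $\Lambda>\sqrt H$, a direct rare-event argument suffices. See Appendix A.7.

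## 6 Related Work

**Reward Certification.** Our threat model and randomized policy are those of Wu et al. (2022), who build on Cohen et al. (2019) and the state-adversarial MDP of Zhang et al. (2020). Kumar et al. (2022) prove an adaptive Neyman–Pearson lemma, whose bound is attained by a worst-case environment. Mu et al. (2024) optimize over $f$-divergence balls, and Li et al. (2026) treat risk-sensitive objectives. Zhao et al. (2026) survey the area. To our knowledge, this literature contains neither a certifier that is tight on each stochastic instance nor a lower bound on the cost of one.

**Nested Simulation and Duality.** Sparse sampling (Kearns et al., 2002) gives bounds independent of the state space, with nesting depth $H$. Beck et al. (2020) develop multilevel methods for iterated nested expectations.

Bounding a value function by relaxing the decision maker's information is due to Rogers (2007) and Brown et al. (2010). Iterative improvement of such bounds appears in Chen and Glasserman (2007) and Chen et al. (2020). Goldberg and Chen (2018) use a dual iteration to trade nesting depth for accuracy in optimal stopping. These are the closest precursors of our update. Its exponential average is the value formula for linearly solvable MDPs (Todorov, 2006), and its soundness uses the projection inequality of Csiszár (1975). What we add is the progress bound in Lemma 2 and the resulting optimal exponent.

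**Lower Bounds.** Our control steps form a Santha–Vazirani source (Santha and Vazirani, 1986). Lemma 5 uses a multiplicative form of Lindeberg's replacement argument.

**Conclusions.** Tight certification of a Gaussian-randomized policy does not require exhaustive search. Its cost is governed by the exponent $\nu(\Lambda,\eta)$, and stochastic transitions change this exponent by at most a constant factor.

---

Appendix A contains the proofs. Appendix B discusses the scope of the results.

## A Proofs

### A.1 Proof of Lemma 1

**Radius.** By data processing,
$$\mathrm{KL}(p_s^\delta\|p_s^{\delta'})\le\|\delta-\delta'\|_2^2/(2\sigma^2).$$
Pinsker's inequality then gives $\|p_s^\delta-p_s^{\delta'}\|_1\le\|\delta-\delta'\|_2/\sigma$. In particular, $\mathcal K_s$ is compact.

Take $\bar p_s=(1-H^{-2})p_s^0+H^{-2}\,\mathrm{unif}(\mathcal A)$. Then
$$\mathrm{KL}(p_s^\delta\|\bar p_s)\le\frac{\varepsilon^2}{2\sigma^2}-\log(1-H^{-2})\le\frac{\varepsilon^2}{2\sigma^2}+\frac2{H^2}.$$
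Convexity of KL extends this bound to $\mathcal K_s$. Passing to the convex hull does not change $J^\star$, because the objective in $\mathcal T_0$ is linear.

**Oracle.** Choose a $(\sigma\tau/2)$-net of the perturbation ball that contains $0$ and has at most $(1+4/\tau)^N$ points. For $W\sim\mathcal N(0,I_N)$, the variable
$$\mathbf 1\{\pi(s+\sigma W)=a\}\exp\big(\langle\delta,W\rangle/\sigma-\|\delta\|_2^2/(2\sigma^2)\big)$$
has mean $p_s^\delta(a)$ and second moment at most $e$. The same samples of $W$ serve every $\delta$ and $a$.

By median of means and a union bound, $N(|\mathcal A|/\tau)^{O(1)}$ samples estimate all these means to within $\tau/(4|\mathcal A|)$, with probability at least $1-\tau$. Move each estimated vector to an $\ell_1$-nearest point of the simplex, which at most doubles its error. Return the convex hull of these points, together with the reference distribution built from the estimate at $\delta=0$. ∎

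### A.2 Proof of Lemma 2

**Soundness.** Fix $t<t_1$ and $s$. Up to an additive constant, the objective in (1) equals $\beta\,\mathrm{KL}(p\|\tilde p)$, where $\tilde p\propto\bar p_s\exp(-Q_{U_{t+1}}(s,\cdot)/\beta)$. Thus $p^*=p^*_t(s)$ is the KL projection of $\tilde p$ onto the convex set $\mathcal K_s$.

Csiszár's inequality states that $\mathrm{KL}(p\|\tilde p)\ge\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|\tilde p)$ for all $p\in\mathcal K_s$. In our notation,
$$\langle p,Q_{U_{t+1}}(s,\cdot)\rangle+\beta\,\mathrm{KL}(p\|\bar p_s)\ge U_t(s)+\xi_t(s)+\beta\,\mathrm{KL}(p\|p^*).\tag{4}$$

Write $\mathbb E_p$ for expectation over $a\sim p$ and $s'\sim P(s,a)$, and put $Z_t=\mu+(1-\mu)Y_t$. We have $Y_t=e^{-\xi_t/\beta}\,\mathbb E_{p^*}Y_{t+1}$ and $\xi_t\ge0$. Hence
$$Z_t\ge e^{-\xi_t/\beta}\,\mathbb E_{p^*}Z_{t+1}.$$
The Gibbs variational inequality gives $\mathbb E_p\log Z_{t+1}-\mathrm{KL}(p\|p^*)\le\log\mathbb E_{p^*}Z_{t+1}$. Combining these facts with (4), every $p\in\mathcal K_s$ satisfies
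$$\begin{aligned}
\langle p,Q_{U^+_{t+1}}(s,\cdot)\rangle+\beta\,\mathrm{KL}(p\|\bar p_s)
&\ge U_t+\xi_t+\beta\,\mathrm{KL}(p\|p^*)-\beta\,\mathbb E_p\log Z_{t+1}\\
&\ge U_t+\xi_t-\beta\log\mathbb E_{p^*}Z_{t+1}\\
&\ge U_t-\beta\log Z_t=U_t^+ .
\end{aligned}$$
So $U^+$ is a $\beta$-certificate. Monotonicity gives $U\le U^+\le V^\beta$.

**Progress.** Let $D=V^\beta-U$, so that $0\le D\le g$ and $D_{t_1}=0$. Using $p^*$ as a candidate in the minimum that defines $V^\beta_t$ gives
$$D_t\le\xi_t+\mathbb E_{p^*}D_{t+1}.$$
We claim that
$$Y_t\le\frac{g+\beta-D_t}{g+\beta}.\tag{5}$$
At $t_1$ both sides equal $1$. If (5) holds at $t+1$, then
$$Y_t\le e^{-\xi_t/\beta}\,\frac{g+\beta-D_t+\xi_t}{g+\beta}\le e^{-\xi_t/\beta}\Big(1+\frac{\xi_t}\beta\Big)\frac{g+\beta-D_t}{g+\beta}.$$
The second inequality uses $g+\beta-D_t\ge\beta$. Since $e^{-x}(1+x)\le1$, this proves (5).

The right side of (5) is at least $\beta/(g+\beta)$, and $Z_t\le Y_t+\mu$. Therefore
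$$V_t^\beta-U_t^+=D_t+\beta\log Z_t\le D_t+\beta\log\frac{g+\beta-D_t}{g+\beta}+\mu(g+\beta).$$
The right side is nondecreasing in $D_t\in[0,g]$. Substituting $D_t=g$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $\tau$ be a sufficiently small inverse power of $X$.

**Step 1: one state.** At $(u,s)$, estimate $U_u(s)$ and each $Q_{U_{u+1}}(s,a)$ by averaging the old sampler, and call the local oracle. With $(X/\tau)^{O(1)}$ calls, all the estimates have error at most $\tau$ with probability at least $1-2\tau$. Consider this event.

Let $f$ be the objective in (1), and let $\hat f$ be its estimated version. Both reference distributions have entries at least $X^{-2}$. Also $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$. So on the simplex,
$$|f(p)-\hat f(p)|\le X^{O(1)}\tau,\qquad|f(p)-f(p')|\le X^{O(1)}\sqrt{\|p-p'\|_1}.$$

Let $\hat p$ minimize $\hat f$ over the estimated polytope. Then $\hat f(\hat p)$ is within $X^{O(1)}\sqrt\tau$ of $f(p^*)$. Moreover, $\hat p$ is within $\tau$ of some $p\in\mathcal K_s$ with $f(p)\le f(p^*)+X^{O(1)}\sqrt\tau$. By (4) and Pinsker's inequality,
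$$\|\hat p-p^*\|_1\le X^{O(1)}\tau^{1/4}.$$
Subtract the estimate of $U_u(s)$ from $\hat f(\hat p)$ and take the positive part. The result $\hat\xi_u$ is within $X^{O(1)}\sqrt\tau$ of $\xi_u(s)$.

**Step 2: rollouts.** Starting from $(t,s)$, run Step 1 afresh at every visited state and draw the action from $\hat p$. This rollout can be coupled with one that follows $p^*$. Except with probability $X^{O(1)}\tau^{1/4}$, the two trajectories agree and all estimates are accurate.

The variable $\exp(-\sum_u\hat\xi_u/\beta)$ always lies in $[0,1]$. Its mean is therefore within $X^{O(1)}\tau^{1/4}$ of $Y_t(s)$. Average $\lceil\tau^{-1}\rceil$ rollouts.

The map $Y\mapsto\beta\log(\mu+(1-\mu)Y)$ is $(\beta/\mu)$-Lipschitz on $[0,1]$. Substituting the estimates of $Y_t(s)$ and $U_t(s)$ into (3) thus estimates $U_t^+(s)$ with mean absolute error at most $\zeta$, using $X^{O(1)}$ calls. For a maximum of two functions, the same accuracy is obtained by averaging each sampler and taking the larger average.

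**Step 3: restoring the certificate.** Clip the estimate to $[-B,B]$ and call its mean $\hat U_t(s)$. Then $|\hat U_t-U_t^+|\le\zeta$. Set $\hat U_{t_1}=U^+_{t_1}$ and
$$U_t^\circ=\hat U_t-2\zeta(t_1-t).$$
This function has the required sampler and satisfies $U^+-3H\zeta\le U^\circ\le U^+$. Finally,
$$\hat U_t\le U_t^++\zeta\le\mathcal T_\beta U^+_{t+1}+\zeta\le\mathcal T_\beta\hat U_{t+1}+2\zeta,$$
which gives $U_t^\circ\le\mathcal T_\beta U_{t+1}^\circ$. ∎

### A.4 Proof of Theorem 2 and Theorem 1(a)

Here "polynomial" means at most a fixed power of $H|\mathcal A|/\eta$.

**Parameters.** Put $\Lambda_0=\rho H$ and $y=\ell/\Lambda_0$, so that $y\le H^2$. Choose the parameters as follows.

| | $K$ | $\lambda$ | $r$ | $M$ |
|---|---|---|---|---|
| $y\le2^{16}$ | $\lceil\ell\rceil$ | $2\Lambda_0/K$ | $1/4$ | $\lceil20\lambda/\log(1+\lambda)\rceil$ |
| $y>2^{16}$ | $\lceil\ell/\log y\rceil$ | $y^{-1/2}$ | $4y^{-1/4}$ | $1$ |

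In both cases $K\le H$ and $r\le1/4$. Set
$$I=2K+2\Big\lceil\frac{\log(2/\eta)}{\log(1/r)}\Big\rceil .$$
We need three properties of these choices.

(i) The horizon splits into $K$ blocks of length at most $2H/K$. Each block length, multiplied by $\rho$, is at most $\lambda$. In the second case this follows from $2\Lambda_0/K\le2(\log y)/y\le y^{-1/2}$.

(ii) The sequence $x_0=5\lambda/r$, $x_{j+1}=x_j-\log(1+x_j)$ satisfies $x_M\le\lambda$. In the first case $x_0=20\lambda$, and each step taken above $\lambda$ removes at least $\log(1+\lambda)$. In the second case $r^2=16\lambda$, so $x_1\le x_0^2/2=25\lambda/32$.

(iii) We have $I(M+1)=O(1+\nu(\Lambda_0,\eta))$. In the first case $I=O(\ell)$, so
$$I(M+1)=O\big(\Lambda_0/\log(1+\lambda)\big)=O\big(\Lambda_0/\log(2+\Lambda_0/\ell)\big).$$
In the second case $\frac18\log y\le\log(1/r)\le\frac14\log y$, so $I=O(1+\ell/\log y)$. In both cases $r^{-I}$, $\lambda$, $1/\lambda$ and $M$ are polynomial.

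**Invariant.** Let $E_k^i=(2r)^ir^{-k}$. We show that after $i$ rounds we have a sampler for a $0$-certificate $U$ on $[0,H]$, with $U_H=0$ and
$$0\le V_t-U_t\le E_k^i\qquad\text{for all times }t\text{ in block }k.\tag{6}$$
For $i=0$ this holds with $U=0$, because $R\ge0$ and $V\le1$.

Assume (6). Fix block $k=\{t_0,\dots,t_1-1\}$ and write $E=E_k^i$. Time $t_1$ either lies in block $k-1$ or equals $H$, so $0\le V_{t_1}-U_{t_1}\le rE$.

The algorithm uses $\beta=rE/(4\lambda)$. Let $V^\beta$ be as in Lemma 2. By (2) and (i),
$$V-rE\le V^\beta\le V+\beta\lambda .$$
In particular, $V^\beta-U\le E+rE/4\le5E/4=\beta x_0$.

Choose $\mu$ and $\zeta$ so that, in every round and block,
$$\mu(2E+\beta)+3H\zeta\le\frac{rE}{4(M+1)},\qquad \zeta\le\frac1{2H}.$$
By (iii), both can be taken inverse polynomial.

Let $U^{(j)}$ be the result of $j$ sampled updates on the block. The map $g\mapsto g-\beta\log(1+g/\beta)$ is nondecreasing and $1$-Lipschitz. Lemmas 2 and 3 therefore give, by induction on $j\le M$,
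$$0\le V^\beta-U^{(j)}\le\beta x_j+\frac{j\,rE}{4(M+1)}\le2E .$$

Define $\tilde U_t=U^{(M)}_t-\beta\rho(t_1-t)$. By (2), this is a $0$-certificate on the block, with terminal function $U_{t_1}$. By (i) and (ii),
$$V-\tilde U\le rE+2\beta\lambda+\frac{M\,rE}{4(M+1)} .$$

Now form $\max(U,\tilde U)$ on every block. Each of $U_t$ and $\tilde U_t$ is at most $\mathcal T_0$ applied to its own successor, and that successor lies below the new maximum. This also holds at block boundaries, where both successors equal $U_{t_1}$. So the maximum is a $0$-certificate on $[0,H]$.

Sampling it with Lemma 3 loses at most $rE/(4(M+1))$ more. The total gap is at most $7rE/4\le E_k^{i+1}$, which proves (6) for $i+1$.

**Cost and output.** The displayed bounds show that every function constructed has magnitude at most $B=3r^{-K}$. Thus Lemma 3 applies at every stage with one polynomial value of $X$. Each of the $I(M+1)$ stages multiplies the cost of the sampler by a polynomial factor, and (iii) gives the claimed exponent.

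Since $2r\le\sqrt r$, the final certificate satisfies
$$0\le V_0-U_0\le r^{I/2-K}\le\eta/2 .$$
By Hoeffding's inequality, $O(B^2\eta^{-2}\log(1/\alpha))$ independent samples estimate $\mathbb E_{d_0}U_0$ to within $\eta/4$, with probability at least $1-\alpha$. Subtracting $\eta/4$ gives $J^\star-\eta\le\underline J\le J^\star$. This proves Theorem 2.

**Theorem 1(a).** Lemma 1 gives $\Lambda_0=\Lambda/2+2/H$. If $\Lambda\ge1/H$, then $\Lambda_0$ is within a constant factor of $\Lambda$, and so $\nu(\Lambda_0,\eta)=O(\nu(\Lambda,\eta))$. Otherwise $\ell\le\log H$ gives $\nu(\Lambda_0,\eta)=O(1)$. Theorem 2 and the oracle of Lemma 1 now yield the claim. ∎

### A.5 Proof of Lemma 4

After the coin steps are averaged out, a table in $\mathcal F_i$ pays $2^{-m}\lfloor2^m\phi(S_i)\rfloor$. This is nondecreasing in each $X_t$. By backward induction, it is optimal to give each $X_t$ conditional mean $b$.

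Under this attack the $X_t$ are independent, whatever $\theta$ is. So $v_i$ does not depend on the table, and
$$\mathbb E\phi(S_i)-2^{-m}\le v_i\le\mathbb E\phi(S_i).$$

Let $u_i=b(S_i-3bm)/4$. Then $\mathbb Eu_1=\lambda/4$ and $\mathbb Eu_0=-\lambda/4$. By Hoeffding's lemma, each $u_i-\mathbb Eu_i$ is sub-Gaussian with variance proxy $\lambda/4$. Hence
$$\mathbb E[1-\phi(S_1)]\le\mathbb Ee^{-u_1}\le e^{-\lambda/8},\qquad\mathbb E\phi(S_0)\le\mathbb Ee^{u_0}\le e^{-\lambda/8}.$$
This gives the first bound.

For the second, the logistic function $\psi(u)=1/(1+e^{-u})$ satisfies $|\psi(u)-\frac12-\frac u4|\le|u|^3/48$. For $\lambda\le1$ we have $\mathbb E|u_i|^3=O(\lambda^{3/2})$. So
$$\mathbb E\phi(S_1)-\mathbb E\phi(S_0)\ge\lambda/8-O(\lambda^{3/2}),$$
which is at least $\lambda/16$ for small $\lambda$. ∎

### A.6 Proof of Lemma 5

Draw a table from $\mathcal F_i$ by choosing $\theta$ uniformly, and then placing the ones in each row uniformly and independently. It suffices to show that the transcripts for $i=0$ and $i=1$ have total variation distance less than $1/3$. We may assume the algorithm is deterministic and queries $q$ distinct entries.

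**Independent entries.** Condition on $\theta$ and on the earlier answers. The next answer equals $1$ with a probability within $3q/2^m$ of $\phi(S_i(x))$. This accounts for both rounding and sampling without replacement.

We may therefore replace the entries by conditionally independent Bernoulli variables with means $\phi(S_i(x))$. Each transcript law changes by at most $3q^2/2^m\le0.03$.

Fix a string of answers. It determines the queried rows $x^1,\dots,x^q$, and its probability is
$$\mathbb E_\theta\,\Psi\big(S_i(x^1),\dots,S_i(x^q)\big),\qquad\Psi(z)=\prod_{k=1}^q\phi_k(z_k).$$
Here $\phi_k$ is $\phi$ or $1-\phi$, according to the $k$th answer.

**Relative Taylor bounds.** The logistic function satisfies $|\psi^{(j)}|\le\min(\psi,1-\psi)$ for $j=1,2,3$. So for $\|v\|_\infty\le4$ and $j\le3$, the product rule gives
$$\Big|\frac{d^j}{dh^j}\Psi(z+hv)\Big|\le(qb)^j\,\Psi(z+hv).$$
Since $qb\le1$, we have $\Psi(z)/e\le\Psi(z+hv)\le e\Psi(z)$ for $h\in[0,1]$. In the Taylor expansion of $\Psi(z+v)$ about $z$, the quadratic term is thus at most $\frac12(qb)^2\Psi(z)$ in absolute value. The remainder after that term is at most $\frac12(qb)^3\Psi(z)$.

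**Replacement.** Split the control steps into $m$ windows of four steps. Let $W_j^i\in[-4,4]^q$ be the contribution of window $j$ to $(S_i(x^k))_{k\le q}$. These vectors have mean zero. They are independent across $j$, because different windows use signs at different depths.

Call a window *bad* if two queried rows first differ inside it. At most $q-1$ windows are bad, since the rows form a tree with at most $q-1$ branching nodes.

In any other window, $W_j^0$ and $W_j^1$ have the same covariance matrix. Its $(k,k')$ entry is $4$ if $x^k$ and $x^{k'}$ agree through the window, and $0$ if they differ before it. The Taylor bounds therefore give, for every $z$,
$$\frac{\mathbb E\Psi(z+W_j^1)}{\mathbb E\Psi(z+W_j^0)}\le1+e(qb)^3+e(qb)^2\,\mathbf 1\{j\text{ is bad}\}.$$

Replace the windows one at a time, conditioning on all the others. The probability of the fixed answer string under $i=1$ exceeds its probability under $i=0$ by a factor of at most
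$$\exp\big(e\,q^3(mb^3+b^2)\big)\le\exp\big(e\,q^3b(\lambda+1)\big)\le e^{0.03}.$$
The two transcript laws with independent entries are thus within $0.03$ of each other. The original laws are within $0.09<1/3$. ∎

### A.7 Proof of Theorem 1(b)

Since $\varepsilon\le\sigma$, we have $\varepsilon/(2\sigma)\le b\le\varepsilon/\sigma$. Hence $\Lambda/4\le b^2H\le\Lambda$.

**The environment.** The states are the nodes of a binary tree of depth at most $H$, and each action leads to the corresponding child. The last action pays $1-F$, where $F$ is a hidden Boolean table indexed by the leaves. The process then stays in a zero-reward state. A simulator call reveals at most one entry of $F$.

Place each node at a point $(z,z')\in\mathbb R^2$, where $z'$ is a distinct label. Take $z=0$ at control steps and $z=2T$ at coin steps. The policy ignores $z'$. It plays $\mathrm{sign}(z)$ when $|z|\le T$, and $(-1)^{\lfloor Tz\rfloor}$ otherwise.

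Let $T\to\infty$. Uniformly over $\|\delta\|_2\le\varepsilon$, the mean action tends to $2\Phi(\delta_1/\sigma)-1$ at control steps and to $0$ at coin steps. So $J^\star$ tends to $1-\mathrm{val}(F)$, uniformly in $F$.

Consequently, suppose two families of tables have values separated by strictly more than $\eta$. For large enough $T$, an $\eta$-tight certifier distinguishes them with error at most $1/3$.

**Large budgets: $\Lambda>\sqrt H$.** Use $H$ control steps. Compare $F=0$ with
$$F=\mathbf 1\Big\{\sum_{t\le H}X_t\ge bH/2\Big\}$$
for uniformly random $\theta$. By Hoeffding's inequality, the second table has value at least $1-e^{-b^2H/8}\ge3/4$. Yet each fixed entry equals $1$ with probability at most $e^{-b^2H/8}$.

Distinguishing the two therefore takes at least $e^{\Lambda/32}/3$ calls. Since $\ell\le\log H$, we have $\nu\log H=O(\Lambda)$, and the claim follows.

**Stacking blocks.** Now assume $\Lambda\le\sqrt H$. Put $G_1=G$ and $G_n=G_{n-1}\circ G$. Use $n$ consecutive blocks, with $F$ in the domain of $G_n$.

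Backward induction replaces each subtable $F'$ of the last block by its value $v_0+\Gamma\,G(F')$. The operation $\mathrm{val}$ commutes with increasing affine maps. Repeating this $n$ times gives
$$\mathrm{val}(F)=\text{const}+\Gamma^n\,G_n(F).$$
If $5mn\le H$ and $\Gamma^n>\eta$, a certifier therefore computes $G_n$.

It remains to choose $n$ and $m$. Let $c_1>0$ be a sufficiently small absolute constant. In both cases below, $n\ge\Omega(\nu)-1$. We may assume $n\ge1$, because otherwise the claimed bound is at most one call.

*Case $\Lambda\ge\ell$.* Take
$$n=\Big\lfloor\frac{c_1\Lambda}{\log(2+\Lambda/\ell)}\Big\rfloor,\qquad m=\big\lceil8b^{-2}\log(12+12\Lambda/\ell)\big\rceil .$$
Then $5mn=O(c_1H)$, which is at most $H$. Since $m\ge\lambda$, Lemma 4 gives
$$1-\Gamma\le3e^{-\lambda/8}\le\frac1{4(1+\Lambda/\ell)}\le\min\Big\{\frac14,\frac{\ell}{4n}\Big\}.$$
Hence $\Gamma^n\ge e^{-2n(1-\Gamma)}\ge e^{-\ell/2}>\eta$.

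*Case $\Lambda<\ell$.* Take
$$n=\Big\lfloor\frac{c_1\ell}{\log(2+\ell/\Lambda)}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac H{5n},\frac{\lambda_0}{b^2}\Big\}\Big\rfloor .$$
We have $n\le\ell\le\log H$, so $m\ge\sqrt H$ for large $H$. Also $\lambda_0\ge\lambda\ge c_2\Lambda/\ell$ for an absolute constant $c_2>0$.

The assumption $n\ge1$ forces $\Lambda/\ell\ge1/H$, and therefore $2^{-m}\le\lambda/32$. By Lemma 4,
$$\Gamma\ge\lambda/32\ge(2+\ell/\Lambda)^{-C_1}$$
for an absolute constant $C_1$. Hence $\Gamma^n\ge e^{-c_1C_1\ell}>\eta$.

**Counting queries.** In both cases $b\le H^{-1/4}$, $\lambda=O(\log H)$ and $m\ge\sqrt H$. For large $H$, Lemma 5 applies with $q=\lfloor H^{1/13}\rfloor$. Repeated use of Fact 1 then gives
$$\mathsf R(G_n)\ge(c_0\sqrt q)^n\ge H^{n/30}\ge H^{c\nu-1}.\qquad∎$$

## B Discussion on the Certification Method

**Advantages.** CROSS makes no structural assumption on the policy or the dynamics. Every round produces a valid certificate, so stopping early loses tightness but not soundness.

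**Limitations.** The upper and lower exponents agree only up to absolute constants, which we have not optimized. Our bounds count simulator calls and policy evaluations. The local oracle of Lemma 1 enumerates a net, so its internal computation is exponential in $N$. Corollary 1 does not need this step. The lower bound is a worst-case statement, and structured environments may be much easier to certify. The results are theoretical, and we report no experiments.
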